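# DR-Submodular Maximization with a Largest Element but No Joins: Tight Ratios for Cones, Matrices and Fermions

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of DR-submodular maximization usually passes through the join $x\vee x^*$ of an iterate and an optimum. We study smooth objectives on an interval $[0,e]$ ordered by an arbitrary convex cone, where a largest element exists but joins need not. For nonnegative objectives over convex sets with a largest element, the optimal ratio in the worst case over cones is $4^{-4/3}$. Without constraints, and assuming $F(0)+F(e)\ge0$, it is $\sqrt2-1$ rather than the classical $1/2$. For Hermitian matrices in the Loewner order, which also lacks joins, $1/2$ is attainable and optimal. The last two results extend to tight curves for convex sets containing $\nu e$, assuming $(1-\nu)F(0)+\nu F(e)\ge0$. The algorithms use $O(\epsilon^{-1})$ stochastic biased gradients, with an additive loss linear in the gradient error. The hardness results hold against quantum algorithms making subexponentially many exact queries. Finally, the curve for general cones is also the exact worst-case ratio between the Hartree–Fock and ground-state energies of fermions with positive semidefinite two-body interactions at filling $\nu$, when energies are measured from the $\nu$-weighted average of the empty and full states.

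## 1 Introduction

A function has diminishing returns if its gradient decreases as its argument increases. This definition needs only a partial order, but the approximation theory of DR-submodular functions has been developed for the coordinatewise order. In experimental design, subspace selection and quantum mechanics, the variable is instead a matrix $0\preceq X\preceq I$.

On the cube, the main ratios are settled. The optimal ratio is $1-1/\mathrm e$ for monotone functions (Bian et al., 2017b; Vondrák, 2013). For non-monotone functions it is $1/2$ without constraints (Feige et al., 2011; Buchbinder et al., 2015; Bian et al., 2019; Niazadeh et al., 2020) and $1/4$ over convex sets containing the origin (Du, 2022; Mualem & Feldman, 2023). Down-closed sets admit $2\sqrt3-3$ (Aggarwal & Du, 2026), and their exact threshold was characterized by Chen et al. (2027). Aggarwal & Lu (2026) gave upper and lower bounds for sets containing a diagonal point.

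Chen et al. (2026) extended the Lyapunov framework of Du (2022) to stochastic biased gradients and introduced convex sets with a largest element. Their analysis of this class takes $x\vee x^*$ to be feasible. A largest element does not ensure this, as $\mathrm{conv}\{(1,0,0),(0,1,0),(1,1,1)\}$ shows. This raises a more basic question: what can be achieved with a largest element when the join does not exist at all?

Matrices are the main example, since two Hermitian matrices have a least upper bound only if they are comparable (Kadison, 1951). Bian et al. (2017a) generalized DR-submodularity to cones that induce a lattice. Eghbali & Fazel (2016) and Eghbali et al. (2018) used diminishing returns over general and semidefinite cones for online allocation with concave objectives. We know of no earlier tight ratio for non-concave objectives over a cone that does not induce a lattice.

The question also arises in quantum optimization. Slater determinants give no constant ratio for general two-body fermionic Hamiltonians (Bravyi et al., 2019). Gaussian states give constant ratios when the interaction is diagonal (Stroeks et al., 2025; Đurašinović et al., 2026). We treat every positive semidefinite two-body interaction. Our reference energy differs from theirs, so the constants are not directly comparable.

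For $\nu\in(0,1)$ and $\kappa\in\{2,4\}$, put

$$c_\kappa(\nu)=\frac{\sqrt{\kappa\nu(1-\nu)}}{1+\sqrt{\kappa\nu(1-\nu)}},\qquad F_\nu=(1-\nu)F(0)+\nu F(e).$$

In particular, $c_2(1/2)=\sqrt2-1$ and $c_4(1/2)=1/2$.

Table 1: Ratios for smooth DR-submodular functions over a convex set $\mathcal C$. For "any cone", hardness is in the worst case over cones.

| Funs/Cons | Order | Approx Ratio | Hardness |
|---|---|---|---|
| $F_\nu\ge0$ / $\nu e\in\mathcal C$ | Any cone | $c_2(\nu)$, Thm. 1 | $c_2(\nu)$, Thm. 5 |
| $F_\nu\ge0$ / $\nu e\in\mathcal C$ | Loewner, cube | $c_4(\nu)$, Thm. 2 | $c_4(\nu)$, Thm. 5 |
| $F\ge0$ / largest element, or $0\in\mathcal C$ | Any cone | $4^{-4/3}$, Thm. 3 | $4^{-4/3}$, Thm. 5 |
| $F\ge0$, monotone / down-closed, unitarily invariant | Loewner | $1-1/\mathrm e$, Thm. 4 | $1-1/\mathrm e$, from the cube |
| $F\ge0$ / down-closed, unitarily invariant | Loewner | $1/\mathrm e$, Thm. 4 | Not matched |

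**Contribution.** Under the assumptions in Table 1, we prove the following.

- A largest element suffices for constant ratios, and we determine the optimal constants. Over general cones, losing the join divides the odds $c/(1-c)$ for sets containing $\nu e$ by exactly $\sqrt2$.
- For the same sets, the Loewner order loses nothing relative to the cube. A quadratic operator inequality replaces the join.
- The best Slater determinant is within $c_2(\nu)$ of the entangled optimum, relative to the reference energy above, and this is tight (Theorem 6).

**Organization.** Section 2 fixes the model. Section 3 develops the framework and the algorithms, and Section 4 gives the hardness results. Section 5 treats fermions, and Section 6 concludes.

## 2 Preliminary

**DR-submodular Functions.** Let $K$ be a closed pointed convex cone in a Euclidean space, with dual cone $K^*$ and an interior point $e$. Write $x\preceq y$ if $y-x\in K$, and let $[0,e]=\{x:0\preceq x\preceq e\}$. A $C^1$ function $F$ on $[0,e]$ is *DR-submodular* if

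$$x\preceq y\ \Longrightarrow\ \nabla F(x)-\nabla F(y)\in K^*.$$

The derivative along a segment from $x$ to $y\succeq x$ is then nonincreasing, which gives the following.

**Lemma 1.** *If $x\preceq y$, then $F$ is concave on the segment between them, and*

$$\langle\nabla F(y),y-x\rangle\le F(y)-F(x)\le\langle\nabla F(x),y-x\rangle.$$

In the *matrix setting*, the space is a real space of Hermitian matrices that contains $e=I$ and is closed under squaring. It carries the trace inner product, and $K$ consists of its positive semidefinite members. Such a space contains the positive and negative parts of its members, so $K^*=K$. Examples are all Hermitian, all real symmetric, and all diagonal matrices. The last case is the cube.

Non-concave DR-submodular functions of a matrix include the cut function $\sum_i\mathrm{Tr}(A_iXA_i^\dagger(I-X))$ and the negative Hartree–Fock energy of Section 5.

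The usual inequalities can fail here. For $Z=\mathrm{diag}(1,-1)$, the function $F(X)=2-\mathrm{Tr}((I-X)Z(I-X)Z)$ is nonnegative, monotone and DR-submodular. Take $x=\mathrm{diag}(1,0)$, and let $o$ project onto $(\sqrt3/2,1/2)$. Then $F(o)=7/4$, whereas the continuous greedy bound $F(x)+\langle\nabla F(x),o\rangle$ equals $3/2$.

**Problem Setting.** We maximize $F$ over a known compact convex set $\mathcal C\subseteq[0,e]$. Let $o$ be a maximizer and $\mathrm{OPT}=F(o)$. The set $\mathcal C$ is *down-closed* if $0\preceq x\preceq y\in\mathcal C$ implies $x\in\mathcal C$.

We use the norm $\|u\|=\min\{t:-te\preceq u\preceq te\}$ and its dual $\|\cdot\|_*$. For matrices these are the operator and trace norms. Any two points of $[0,e]$ are at distance at most $1$. Throughout, $F$ is $L$-smooth, meaning $\|\nabla F(x)-\nabla F(y)\|_*\le L\|x-y\|$.

**Gradient Setting.** Queries are allowed anywhere in $[0,e]$. As in Chen et al. (2026), bias and noise enter through one first-moment bound.

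**Assumption 1.** *Conditioned on the past, the answer $g(x)$ satisfies $\mathbb E\|g(x)-\nabla F(x)\|_*\le\eta$.*

## 3 Lyapunov-Based Framework without Joins

We present the framework and the proof for general cones. The other proofs are in Appendix A.

### 3.1 A Potential on Shrinking Intervals

Suppose $\nu e\in\mathcal C$. For a target ratio $c\in(0,1)$, set

$$\mu_0=(1-c)(1-\nu),\qquad\mu_1=(1-c)\nu,$$

so that $\mu_0+\mu_1+c=1$. Start from $x_0=0$. For $j=0,\dots,N-1$, choose $v_j\in\mathcal C$ and put

$$r_j=\mu_1e+cv_j,\qquad x_{j+1}=x_j+r_j/N.\tag1$$

Each $r_j$ is a convex combination of $\nu e$ and $v_j$, so $x_N\in\mathcal C$. Define

$$m_j=x_j+(1-j/N)\,o,\qquad y_j=x_j+(1-j/N)\,e.$$

Then $0\preceq x_j\preceq m_j\preceq y_j\preceq e$, and the three points coincide at $j=N$.

**Definition 1** (Potential Function). *The potential at step $j$ is $E_j=\mu_0F(x_j)+\mu_1F(y_j)+cF(m_j)$.*

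This is a weighted form of the double greedy potential (Buchbinder et al., 2015), with simultaneous updates as in Chen et al. (2019). The point $m_j$ is defined without lattice operations.

Fix a step and drop its index. Write $a=\nabla F(x)$, $b=\nabla F(y)$ and $\Gamma=\nabla F(m)$. Both $P=a-\Gamma$ and $Q=\Gamma-b$ lie in $K^*$. The first-order rate of change of the potential is

$$\begin{aligned}D&=\mu_0\langle a,r\rangle-\mu_1\langle b,e-r\rangle+c\langle\Gamma,r-o\rangle\\&=\mu_0\langle P,r\rangle+\mu_1\langle Q,e-r\rangle+c\langle\Gamma,v-o\rangle.\end{aligned}\tag2$$

**Lemma 2.** *If $\mathbb E D\ge-\gamma$ at every step, then*

$$\mathbb E F(x_N)\ge c\,\mathrm{OPT}+(1-c)F_\nu-\gamma-\frac L{2N}.$$

*Proof.* Each of the three points moves by at most $1/N$, so $E_{j+1}-E_j\ge D/N-L/(2N^2)$. Sum over $j$, using $E_0=c\,\mathrm{OPT}+(1-c)F_\nu$ and $E_N=F(x_N)$. ∎

### 3.2 DR-submodular Maximization over Cones and Matrices

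**Theorem 1.** *Let $K$ be any cone, $\nu e\in\mathcal C$ and $c=c_2(\nu)$. With $2N$ gradient queries and $N$ linear maximizations over $\mathcal C$, one can find $x\in\mathcal C$ with*

$$\mathbb E F(x)\ge c\,\mathrm{OPT}+(1-c)F_\nu-\eta-\frac L{2N}.$$

*Proof.* The choice of $c$ means that $2\mu_0\mu_1=c^2$. Put $w_i=\mu_i(1-\mu_i)$ for $i=0,1$. Then

$$w_0+w_1=\mu_0(\mu_1+c)+\mu_1(\mu_0+c)=c^2+c(1-c)=c.$$

Since $v,o\in[0,e]$, we have

$$r\succeq(1-\mu_0)v\succeq(1-\mu_0)(v-o),\qquad e-r\succeq(1-\mu_1)(e-v)\succeq(1-\mu_1)(o-v).$$

Substituting into (2) cancels the unknown gradient $\Gamma$:

$$D\ge\langle w_0P-w_1Q+c\Gamma,\ v-o\rangle=\langle w_0a+w_1b,\ v-o\rangle.$$

Choose $v\in\mathcal C$ to maximize $\langle w_0g(x)+w_1g(y),v\rangle$. Then $\mathbb E D\ge-c\eta$, and Lemma 2 applies. ∎

Without constraints, take $\nu=1/2$. If $F(0)+F(e)\ge0$, the result reads as follows.

$$\begin{aligned}\textbf{Approximation Ratio:}\quad&\sqrt2-1,\ \text{with additive loss }\eta+\epsilon\\\textbf{Algorithm:}\quad&v_j\in\arg\max_{v\in[0,e]}\langle g(x_j)+g(y_j),v\rangle\ \text{ in update (1)}\\\textbf{Iteration Complexity:}\quad&N=O(1+L/\epsilon)\end{aligned}$$

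On the cube, a better ratio comes from bounding $r-o$ by the coordinatewise product $r(1-o)$. For matrices, the symmetrized product need not be positive semidefinite. We use instead

$$Y(r,o)=\frac{(r+\rho I)(I-o)(r+\rho I)}{4\rho}+\frac{(r-\rho I)\,o\,(r-\rho I)}{4(1-\rho)},\qquad\rho=\mu_1+\frac c2.\tag3$$

This matrix dominates both $0$ and $r-o$, and it is affine in $o$.

**Theorem 2.** *In the matrix setting, let $\nu I\in\mathcal C$ and $c=c_4(\nu)$. With $2N$ gradient queries and $N$ explicit convex–concave saddle-point problems over $\mathcal C\times\mathcal C$, one can find $x\in\mathcal C$ with*

$$\mathbb E F(x)\ge c\,\mathrm{OPT}+(1-c)F_\nu-5\eta-\frac L{2N}.$$

Both curves tend to zero as $\nu$ approaches $0$ or $1$. Nonnegativity of $F$ restores a constant ratio at these endpoints.

**Theorem 3.** *Let $K$ be any cone and $F\ge0$ on $[0,e]$. Suppose that $\mathcal C$ has a largest element or contains $0$. With $N\ge2$ gradient queries and $N$ linear maximizations, one can find $x\in\mathcal C$ with*

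$$\mathbb E F(x)\ge4^{-4/3}\,\mathrm{OPT}-\eta-\frac L{2N}.$$

For matrix constraints such as a trace budget, the ratios of measured continuous greedy (Feldman et al., 2011) also survive.

**Theorem 4.** *On the space of all Hermitian $n\times n$ matrices, let $F\ge0$ on $[0,I]$, and let $\mathcal C$ be down-closed and invariant under unitary conjugation. With $N\ge2$ gradient queries and $N$ linear maximizations, one can find $x\in\mathcal C$ with*

$$\mathbb E F(x)\ge\frac{\mathrm{OPT}}{\mathrm e}-\eta-\frac L{2N}.$$

*If $F$ is monotone, $1/\mathrm e$ improves to $1-1/\mathrm e$.*

Composition with $X\mapsto\mathrm{diag}X$ turns a cardinality constraint into a trace budget. Hence the $1-1/\mathrm e$ barrier on the cube carries over.

## 4 Classical and Quantum Hardness

The ratios in Theorems 1–3 cannot be improved by exact information or by queries in superposition. The proofs, in Appendix B, use the hidden-set method of Feige et al. (2011) and Vondrák (2013).

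**Theorem 5.** *Fix $\epsilon>0$ and $\nu\in(0,1)$. In each case below, every classical or quantum algorithm that guarantees $\mathbb E F(x)\ge(\alpha+\epsilon)\mathrm{OPT}$ needs $2^{\Omega(n)}$ exact value and gradient queries. This holds with $L$ and $\max|F|$ bounded independently of $n$.*

1. *$\alpha=c_2(\nu)$, for a polyhedral cone in $\mathbb R^{n+1}$, with $F(0)=F(e)=0$ and $\nu e\in\mathcal C$.*
2. *$\alpha=c_4(\nu)$, for the cube or the Hermitian matrices of order $n+1$ with $n$ even, with $F(0)=F(e)=0$ and $\nu e\in\mathcal C$.*
3. *$\alpha=4^{-4/3}$, for the cone in case 1, with $F\ge0$. The set $\mathcal C$ can be taken down-closed, or with a largest element.*
4. *$\alpha=4/9$, for the cone in case 1, with $F\ge0$ and $\mathcal C=[0,e]$.*

*In cases 1 and 2 with $\nu=1/2$, one can take $\mathcal C=[0,e]$.*

Case 4 shows that general cones do not allow $1/2$ even for objectives that are nonnegative everywhere.

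## 5 Hartree–Fock versus Entangled States

Let $a_1,\dots,a_n$ be fermionic annihilation operators. Consider

$$H=\sum_{i,j}h_{ij}a_i^\dagger a_j-\sum_sT_s^\dagger T_s,\qquad T_s^\dagger=\sum_{i<j}\psi^s_{ij}a_i^\dagger a_j^\dagger,\tag4$$

where $h$ is Hermitian and $\psi^s\in\Lambda^2\mathbb C^n$. Thus $-H$ is an arbitrary number-conserving Hamiltonian with a one-body term and a positive semidefinite two-body interaction. This includes Coulomb repulsion in any finite orthonormal basis.

Let $\lambda_k(H)$ be the largest eigenvalue of $H$ on $k$-particle states. By Wick's rule, the quasi-free state with one-body density matrix $X\in[0,I]$ has value

$$F(X)=\langle h,X\rangle-\tfrac12V(X,X),\qquad V(X,X')=\sum_s\langle\psi^s|X\otimes X'+X'\otimes X|\psi^s\rangle.$$

The form $V$ is nonnegative on pairs of positive semidefinite matrices, so $F$ is DR-submodular. Rank-$k$ projectors correspond to Slater determinants. The values $F(0)=0$ and $F(I)$ belong to the empty and full states.

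The optimum $\lambda_k(H)$ ranges over entangled states and can exceed the value of every Slater determinant. The gap is governed by the curve for general cones.

**Theorem 6.** *Let $\nu=k/n\in(0,1)$. For every $H$ of the form (4), one $n\times n$ eigendecomposition and polynomially many arithmetic operations give a rank-$k$ projector $\Pi$ with*

$$F(\Pi)-\nu F(I)\ \ge\ c_2(\nu)\,\big(\lambda_k(H)-\nu F(I)\big).$$

*For every rational $\nu\in(0,1)$, no larger constant is valid for all $n$ and $H$, even if $\Pi$ is chosen optimally.*

The proof is in Appendix C. In its tight example, an entangled pair state plays the role of the hidden optimum in Theorem 5.

## 6 Conclusion

Diminishing returns and a largest element are enough for constant-factor approximation. Over general cones we determined the optimal constants $4^{-4/3}$ and $c_2(\nu)$, under nonnegativity and $F_\nu\ge0$ respectively. For sets containing $\nu I$, matrices retain the ratio $c_4(\nu)$ of the cube.

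Two gaps remain for objectives that are nonnegative everywhere. The unconstrained ratio over general cones lies in $[\sqrt2-1,\,4/9]$. For matrices over convex sets with a largest element, the ratio lies in $[4^{-4/3},\,1/4]$, where the upper end follows by reflecting the instance of Mualem & Feldman (2023).

## A The Proofs for Section 3

### A.1 Matrices

Here $4\mu_0\mu_1=c^2$, $c\le1/2$ and $c/2\le\rho\le1-c/2$. Scalars stand for multiples of $I$.

**Lemma 3.** *Let $v,o\in[0,I]$ and $r=\mu_1+cv$. The matrix (3) satisfies:*

1. *$Y(r,o)\succeq0$ and $Y(r,o)\succeq r-o$;*
2. *$cY(r,v)\preceq\mu_1(I-r)$;*
3. *$\|\mu_1(I-r)-cY(r,o)\|\le1$.*

*Proof.* (1) Both $Y$ and

$$Y'=\frac{(r-\rho)(I-o)(r-\rho)}{4\rho}+\frac{(2-\rho-r)\,o\,(2-\rho-r)}{4(1-\rho)}$$

are positive semidefinite. Writing $X\circ X'=(XX'+X'X)/2$ and expanding gives

$$Y-Y'=r\circ(I-o)-(I-r)\circ o=r-o.$$

(2) All matrices involved are functions of $v$, so we may treat $v$ as a scalar in $[0,1]$. Since $r-\rho=c(v-\frac12)$,

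$$Y(r,v)=r(1-v)+(r-\rho)^2\Big(\frac{1-v}{4\rho}+\frac v{4(1-\rho)}\Big)\le r(1-v)+\frac c2\Big(v-\frac12\Big)^2.$$

The claim now follows from

$$\mu_1(1-r)-cr(1-v)=\mu_0\mu_1-c^2v(1-v)=c^2\Big(v-\frac12\Big)^2.$$

(3) We have $\|r+\rho\|\le3\rho$ and $\|r-\rho\|\le c/2$. Hence $\|cY\|\le c(9\rho/4+c/8)\le c(9/4-c)\le1$. Both $cY$ and $\mu_1(I-r)$ therefore lie between $0$ and $I$. ∎

*Proof of Theorem 2.* Put $G=a-b=P+Q$, so that $0\preceq P\preceq G$. Substituting $\Gamma=a-P$ and $Q=G-P$ into (2) gives

$$D=c\langle a,v-o\rangle+\mu_1\langle G,I-r\rangle-c\langle P,r-o\rangle.$$

By Lemma 3(1), $\langle P,r-o\rangle\le\langle P,Y\rangle\le\langle G,Y\rangle$. Thus $D\ge\Phi_{a,G}(v,o)$, where

$$\Phi_{a,G}(v,u)=c\langle a,v-u\rangle+\langle G,\ \mu_1(I-r)-cY(r,u)\rangle,\qquad r=\mu_1+cv.$$

Fix any $a$ and any $G\succeq0$. This function is affine in $u$. It is concave in $v$, because $M\mapsto\mathrm{Tr}(GMBM)$ is a nonnegative quadratic form on Hermitian matrices whenever $B\succeq0$. The minimax theorem and Lemma 3(2) give

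$$\max_{v\in\mathcal C}\min_{u\in\mathcal C}\Phi_{a,G}(v,u)=\min_{u\in\mathcal C}\max_{v\in\mathcal C}\Phi_{a,G}(v,u)\ge\min_{u\in\mathcal C}\Phi_{a,G}(u,u)\ge0.$$

The algorithm chooses $v$ by solving this problem with $\hat a=g(x)$ and with $\hat G$ equal to the positive part of $g(x)-g(y)$.

Let $\Delta=g(x)-g(y)-G$. Since $G\succeq0$, the negative part of $G+\Delta$ has trace at most $\|\Delta\|_*$. Hence $\mathbb E\|\hat G-G\|_*\le2\,\mathbb E\|\Delta\|_*\le4\eta$. By Lemma 3(3),

$$\mathbb E D\ge\mathbb E\,\Phi_{\hat a,\hat G}(v,o)-c\eta-4\eta\ge-5\eta.$$

Lemma 2 completes the proof. Solving each saddle-point problem only to additive accuracy $\epsilon$ adds $\epsilon$ to the loss. ∎

### A.2 Convex Sets with a Largest Element

*Proof of Theorem 3.* Suppose first that $0\in\mathcal C$. Define $\delta$ by $(1-\delta)^N=4^{-1/3}$, so that $\delta\le1/(2N)\le1/4$. Let $z_j=(1-\delta)^j$ and $x_0=0$, and iterate

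$$v_j\in\arg\max_{v\in\mathcal C}\langle g(x_j),v\rangle,\qquad x_{j+1}=x_j+\delta z_jv_j.$$

Then $x_j\in(1-z_j)\mathcal C\subseteq\mathcal C$. Put $m_j=x_j+z_jo/2$, $f_j=F(x_j)$ and $u_j=F(m_j)$. The point $m_j+z_jv_j/2$ lies in $[0,e]$, so its value is nonnegative. Lemma 1 gives

$$\tfrac{z_j}2\langle\nabla F(m_j),o\rangle\le u_j-f_j\le\tfrac{z_j}2\langle\nabla F(x_j),o\rangle,\qquad\tfrac{z_j}2\langle\nabla F(m_j),v_j\rangle\ge-u_j.$$

Also $m_{j+1}-m_j=\delta z_j(v_j-o/2)$. Smoothness and the choice of $v_j$ now yield, entrywise,

$$\mathbb E\begin{pmatrix}f_{j+1}\\u_{j+1}\end{pmatrix}\ge M\,\mathbb E\begin{pmatrix}f_j\\u_j\end{pmatrix}-\Big(\delta\eta+\frac{L\delta^2}2\Big)\begin{pmatrix}1\\1\end{pmatrix},\qquad M=\begin{pmatrix}1-2\delta&2\delta\\\delta&1-3\delta\end{pmatrix}.$$

The matrix $M$ is nonnegative with row sums at most $1$, so the accumulated error is at most $\eta+L/(2N)$. Its eigenvalues are $1-\delta$ and $1-4\delta$. Since $0\le1-4\delta\le(1-\delta)^4$,

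$$(M^N)_{12}=\tfrac23\big((1-\delta)^N-(1-4\delta)^N\big)\ge\tfrac23\big(4^{-1/3}-4^{-4/3}\big)=2\cdot4^{-4/3}.$$

Finally, $f_0\ge0$, and $u_0=F(o/2)\ge\mathrm{OPT}/2$ by concavity. This proves the bound.

If $\mathcal C$ has a largest element $\bar x$, apply the same argument to $F(\bar x-\cdot)$ on $[0,\bar x]$. This function is DR-submodular, and the set $\bar x-\mathcal C\subseteq[0,\bar x]$ contains $0$. ∎

### A.3 Unitarily Invariant Sets

*Proof of Theorem 4.* The set $\mathcal C$ contains every positive semidefinite matrix whose ordered eigenvalues are at most those of a member. Set $\delta=1/N$, $x_0=0$ and $R_j=I-x_j$, and iterate

$$v_j\in\arg\max_{v\in\mathcal C}\langle g(x_j),R_j^{1/2}vR_j^{1/2}\rangle,\qquad x_{j+1}=x_j+\delta R_j^{1/2}v_jR_j^{1/2}.$$

By induction, $z_jI\preceq R_j\preceq I$ with $z_j=(1-\delta)^j$. The matrix $R_j^{1/2}v_jR_j^{1/2}$ has the same eigenvalues as $v_j^{1/2}R_jv_j^{1/2}\preceq v_j$, so it belongs to $\mathcal C$. Hence $x_N\in\mathcal C$.

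Fix $j$ and drop the index. Define

$$B=I-o,\qquad M=R^{-1/2}BR^{-1/2},\qquad W=(I-M)_+,\qquad J=x+R^{1/2}WR^{1/2}.$$

The eigenvalues of $M$ are those of $B^{1/2}R^{-1}B^{1/2}\succeq B$. So the ordered eigenvalues of $W$ are at most those of $o$, and $W\in\mathcal C$.

From $W\succeq0$ and $W\succeq I-M$ we get $J\succeq x$ and $J\succeq o$. Since $0\preceq M\preceq I/z$,

$$I-J=R^{1/2}\min(I,M)R^{1/2}\succeq zB.$$

If $z=1$, then $J=o$. Otherwise $J=zo+(1-z)J'$ with $o\preceq J'\preceq I$. In both cases $F(J)\ge z\,\mathrm{OPT}$, by Lemma 1 and nonnegativity. For monotone $F$ we have $F(J)\ge\mathrm{OPT}$.

Comparing $v_j$ with $W$ and applying Lemma 1 to $x\preceq J$ gives

$$\mathbb E F(x_{j+1})\ge(1-\delta)\,\mathbb E F(x_j)+\delta\,\mathbb E F(J)-\delta\eta-L\delta^2/2.$$

After unrolling, the coefficient of $\mathrm{OPT}$ is $(1-\delta)^{N-1}\ge1/\mathrm e$. In the monotone case it is $1-(1-\delta)^N\ge1-1/\mathrm e$. ∎

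## B The Proof for Section 4

*Proof of Theorem 5.* Each construction has a random hidden set $S$, a linear functional $\beta=\beta_S$, and a small constant $\delta>0$. Call $x$ *revealing* if $\beta(x)>\delta$. At every other point, the value and gradient of $F_S$ equal those of a function $F_\varnothing$ that does not depend on $S$. Each fixed point will be revealing with probability at most $\pi=2^{-\Omega(n)}$.

Consider an algorithm making $q$ queries. By the hybrid argument (Bennett et al., 1997), its final states under $F_S$ and $F_\varnothing$ are at expected distance at most $2q\sqrt\pi$. Its output under $F_S$ is therefore revealing with probability at most $\pi+4q\sqrt\pi$. Since the objectives are uniformly bounded, for $q\le\pi^{-1/4}$ its expected value is at most $\max_{\mathcal C}F_\varnothing+o(1)$. It suffices to compare this number with $F_S(o_S)$ at some feasible point $o_S$.

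All functions below are $C^1$ and piecewise $C^2$. They depend on at most three linear functionals of bounded dual norm, and their second derivatives in these functionals are bounded. This bounds $L$ independently of $n$. For DR-submodularity it suffices to check that the Hessian of every piece is nonpositive on $K\times K$.

**A scalar identity.** For $c=c_\kappa(\nu)$, define

$$A=2\nu(1-\nu)(1-c)+\frac{2c}\kappa>0,\qquad b_\kappa(\lambda)=\nu(1-\nu)(1-\lambda)^2-\frac{\lambda^2}\kappa+A\lambda.$$

The function $b_\kappa$ is concave, $b_\kappa'(c)=0$, and its first two terms cancel at $\lambda=c$. Therefore

$$\max_{\lambda\in\mathbb R}b_\kappa(\lambda)=cA.\tag5$$

**The cone.** Let $k=\lfloor\delta n/2\rfloor$ and

$$K=\{(t,z)\in\mathbb R\times\mathbb R^n:\ \|z\|_1\le t,\ k\|z\|_\infty\le t\},\qquad e=(2,0).$$

Let $S$ be a uniformly random $k$-subset of $[n]$, and define

$$p=\tfrac12\Big(t+\sum_iz_i\Big),\qquad\bar p=\tfrac12\Big(t-\sum_iz_i\Big),\qquad\beta=\sum_{i\in S}z_i,\qquad\hat\beta=(\beta-\delta)_+.$$

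On $[0,e]$ we have $p,\bar p\in[0,1]$, $\beta\le p$, $\|z\|_1\le1$ and $\|z\|_\infty\le1/k$. At a fixed point, $\mathbb E\beta\le\delta/2$, so Hoeffding's inequality gives $\pi\le\exp(-\delta^2k/8)$. The point $o_S=(1,\mathbf 1_S/k)$ lies in $[0,e]$ and has $(p,\bar p,\beta)=(1,0,1)$.

Every element of $K$ is a nonnegative combination of the vectors $(1,\pm\mathbf 1_i)$, so we test Hessians on pairs of these vectors.

- A *plus* vector has $(p,\bar p)=(1,0)$ and $\beta\in\{0,1\}$.
- A *minus* vector has $(p,\bar p)=(0,1)$ and $\beta\in\{0,-1\}$.

**Case 1.** Take $\kappa=2$ and

$$F_S=Ap+(1-A)\bar p-\tfrac12(p^2+\bar p^2)+\tfrac12\hat\beta^2,\qquad\mathcal C=\{x\in[0,e]:\ \nu p+(1-\nu)\bar p=\nu\}.\tag6$$

On two vectors of the same type, the Hessian is at most $-1+1=0$. On vectors of opposite types, only the last term contributes, and it is nonpositive. Also $F_S(0)=F_S(e)=0$, both $\nu e$ and $o_S$ are feasible, and $F_S(o_S)\ge A-\delta$.

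On $\mathcal C$, put $\lambda=p-\bar p$. Then $\bar p=(1-\lambda)\nu$, and

$$F_\varnothing=\bar p(1-\bar p-\lambda)+A\lambda-\lambda^2/2=b_2(\lambda)\le cA.$$

Taking $\delta$ small proves the claim. For $\nu=1/2$, the unrestricted maximizer $(p,\bar p)=(A,1-A)$ already satisfies the equation in (6). The constraint can then be dropped.

**Case 2.** Take $\kappa=4$ and variables $(z,y)\in[0,1]^n\times[0,1]$. Let $S$ be a uniformly random subset of size $n/2$, and put

$$m=\frac1n\sum_iz_i,\qquad\beta=\frac1n\Big(\sum_{i\in S}z_i-\sum_{i\notin S}z_i\Big),$$

$$F_S=m(1-m)+(2A-1)(y-m)+(\beta-\delta)_+^2.$$

Every Hessian entry is nonpositive, $F_S$ vanishes at $0$ and $e$, and $\pi\le\exp(-\delta^2n)$.

Let $\mathcal C$ consist of the points with $(m,y)=(1-\lambda)(\nu,\nu)+\lambda(\frac12,1)$ for some $\lambda\in[0,1]$. It contains $\nu e$ and $o_S=(\mathbf 1_S,1)$, and $F_S(o_S)\ge A-\delta$. On $\mathcal C$ we have $F_\varnothing=b_4(\lambda)\le cA$. For $\nu=1/2$ we have $A=1/2$, and $F_\varnothing\le1/4=cA$ on the whole cube.

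For matrices, compose the objective and the constraint with $X\mapsto\mathrm{diag}X$.

**Case 3.** On the triangle $\{(s,u):s,u\ge0,\ s+u<1\}$, write $\zeta=1-s$ and define

$$\varphi(s,u)=\begin{cases}\dfrac{\zeta-\zeta^4}3+\dfrac{u(4\zeta^3-1)}3,&2u\le\zeta,\\[6pt]\omega(u)(\zeta-u),&2u\ge\zeta,\end{cases}\qquad\omega(u)=\begin{cases}\dfrac{1+16u^3}3,&u\le\frac12,\\[6pt]\dfrac u{1-u},&u\ge\frac12.\end{cases}$$

Both formulas for $\omega$ give $\omega(\frac12)=1$ and $\omega'(\frac12)=4$. On the line $\zeta=2u$, both formulas for $\varphi$ give

$$\varphi=u\,\omega(u),\qquad\varphi_s=-\omega(u),\qquad\varphi_u=(32u^3-1)/3.$$

Thus $\varphi$ is $C^1$. Its second derivatives are all nonpositive:

| Region | $\varphi_{ss}$ | $\varphi_{su}$ | $\varphi_{uu}$ |
|---|---|---|---|
| $2u\le\zeta$ | $-4\zeta(\zeta-2u)$ | $-4\zeta^2$ | $0$ |
| $2u\ge\zeta$, $u\le\frac12$ | $0$ | $-16u^2$ | $-32u(2u-\zeta)$ |
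| $u\ge\frac12$ | $0$ | $-(1-u)^{-2}$ | $-2s(1-u)^{-3}$ |

The second piece of $\varphi$ is nonnegative. The first interpolates linearly in $u$ between nonnegative values, so $\varphi\ge0$. Moreover,

$$\varphi(0,u)=u,\qquad\varphi_s(s,0)=\varphi_u(s,0),\qquad\max_s\varphi(s,0)=4^{-4/3}.\tag7$$

Fix $\theta\in(0,1)$, and let $\Lambda$ bound the absolute second derivatives of $\varphi$ on $s+u\le\theta$. Set

$$F_S=\varphi\big(\theta(p-\hat\beta),\ \theta\hat\beta\big)+4\Lambda\,\bar p\,(2-p-\bar p),\qquad\mathcal C=\{x\in[0,e]:\bar p=0\}.$$

Both summands are nonnegative. The middle identity in (7) makes $F_S$ continuously differentiable across $\beta=\delta$.

Along a plus vector, both arguments of $\varphi$ are nondecreasing. So on two plus vectors the first summand has nonpositive Hessian, while the second has Hessian zero. On any other pair, the first contributes at most $4\Lambda$ and the second at most $-4\Lambda$. Hence $F_S$ is DR-submodular.

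The set $\mathcal C$ is down-closed because $\bar p\ge0$ on $K$. On $\mathcal C$ we have $F_\varnothing=\varphi(\theta p,0)\le4^{-4/3}$. On the other hand, $F_S(o_S)=\varphi(\theta\delta,\theta(1-\delta))$ tends to $\theta$ as $\delta\to0$. Choose $\theta$ close to $1$ and then $\delta$ small. The reflection $x\mapsto e-x$ gives an instance whose feasible set has the largest element $e$.

**Case 4.** Put $\sigma=p+\bar p-1$ and $\lambda=p-\bar p$, so that $|\sigma|+|\lambda|\le1$ on $[0,e]$. Take

$$F_S=1-\sigma^2+\tfrac25\lambda-\tfrac35\lambda^2+\tfrac85\hat\beta^2\ \ge\ 1-|\sigma|-|\lambda|\ \ge\ 0.$$

Half the Hessian is at most $-1-\frac35+\frac85=0$ on vectors of the same type, and at most $-1+\frac35$ on opposite types. We have $F_\varnothing\le16/15$, while $F_S(o_S)\to12/5$ as $\delta\to0$. The quotient is $4/9$. ∎

## C The Proof for Section 5

*Proof of Theorem 6.* Let $c=c_2(\nu)$, with $\mu_0,\mu_1,w_1$ as in Theorem 1. Define the matrix $G$ by $\langle G,X\rangle=V(I,X)$.

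**Approximation.** Take a $k$-particle state attaining $\lambda_k(H)$, and let $o$ be its one-body density matrix. Then $0\preceq o\preceq I$ and $\mathrm{Tr}\,o=k$. Let $U$ be the expectation of $\sum_sT_s^\dagger T_s$ in this state, so that $\lambda_k(H)=\langle h,o\rangle-U$.

The commutator $[T_s,T_s^\dagger]$ is a constant plus a one-body operator. Its expectation therefore equals that in the quasi-free state with the same $o$. Summed over $s$, this expectation is

$$\tfrac12V(I-o,I-o)-\tfrac12V(o,o)=\langle G,I/2-o\rangle.$$

Since $T_s^\dagger T_s\succeq0$ and $T_sT_s^\dagger\succeq0$, we obtain $U\ge0$ and $U\ge\langle G,o-I/2\rangle$. These are the P and Q conditions (Garrod & Percus, 1964).

Let $v$ project onto the top $k$ eigenvectors of $ch-w_1G$. Because $0\le w_1\le c$,

$$c\,\lambda_k(H)\le\langle ch-w_1G,o\rangle+\tfrac{w_1}2\mathrm{Tr}\,G\le\langle ch-w_1G,v\rangle+\tfrac{w_1}2\mathrm{Tr}\,G.\tag8$$

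Put $r=\mu_1I+cv$, which has trace $k$. Using $V(v,v)\le V(I,v)$ gives

$$F(r)-\mu_1F(I)\ge c\langle h,v\rangle+\frac{\mu_1-\mu_1^2}2\,\mathrm{Tr}\,G-\Big(\mu_1c+\frac{c^2}2\Big)\langle G,v\rangle.$$

Here $\mu_1-\mu_1^2=w_1$ and $\mu_1c+c^2/2=\mu_1(c+\mu_0)=w_1$. So the right side equals the right side of (8), and

$$F(r)\ge c\,\lambda_k(H)+(1-c)\nu F(I).$$

We round $r$ as in Lieb's variational principle (Lieb, 1981). On matrices diagonal in an eigenbasis of $r$, the function $F$ is multilinear with nonpositive mixed derivatives. It is therefore convex when mass is moved between two fractional eigenvalues. Moving to the better endpoint makes one of them integral. At most $n$ such moves produce a rank-$k$ projector $\Pi$ with $F(\Pi)\ge F(r)$.

**The tight instance.** Fix a small $\delta>0$, and let $n\to\infty$ with $k=\nu n$ an integer. Implied constants may depend on $\nu$. Split the modes into blocks of sizes $k$ and $n-k$. Let $p(X)$ and $\bar p(X)$ be the normalized traces of the two diagonal blocks of $X$. With $A$ from (5) for $\kappa=2$, choose $h$ so that $\langle h,X\rangle=Ap+(1-A)\bar p$.

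For $s=1,\dots,R$, let $\phi^s$ and $\chi^s$ be independent isotropic complex Gaussian vectors in the exterior squares of the first and second blocks. Normalize each to have expected squared norm $1$, and put

$$\psi^s=R^{-1/2}\big(\sqrt{\pi_1}\,\phi^s+\sqrt{\pi_2}\,\chi^s\big),\qquad\pi_1=\tfrac{1-\delta}2,\quad\pi_2=\tfrac{1+\delta}2.$$

**All Slater determinants.** For fixed $X\in[0,I]$, the quantity $\frac12V(X,X)$ is a weighted sum of independent exponential variables. The weights are nonnegative and $O(1/(Rn^2))$, and their sum is $\pi_1p^2+\pi_2\bar p^2+O(1/n)$. By Bernstein's inequality, it deviates from its mean by more than $\delta$ with probability at most $2\exp(-\Omega(\delta^2Rn^2))$.

The interval $[0,I]$ has an operator-norm $\delta$-net of size at most $(3/\delta)^{n^2}$, which we take to contain $I$. Fix $R$ large enough, independently of $n$, for a union bound over this net. We also have $|V(X,X)-V(X',X')|\le2\|X-X'\|\,V(I,I)$. Hence, with probability tending to $1$,

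$$F(X)=Ap+(1-A)\bar p-\tfrac12(p^2+\bar p^2)+O(\delta)\quad\text{for all }X\in[0,I].$$

Up to $O(\delta)$, this is the function $F_\varnothing$ of (6), and $\mathrm{Tr}X=k$ is the constraint in (6). Thus $F(I)=O(\delta)$, and every rank-$k$ projector has value at most $cA+O(\delta)$.

**An entangled state.** We treat pairs of fermions as approximate bosons, an idea used by Sawada (1957). Let $\Omega$ be the state with the first block full and the second empty. Write

$$\sqrt R\,T_s=\sqrt{\pi_1}\,B_s^\dagger+\sqrt{\pi_2}\,D_s,$$

where $B_s^\dagger$ removes the pair $\phi^s$ and $D_s$ removes the pair $\chi^s$. Then $B_s\Omega=D_s\Omega=0$. The operators $B_s,D_t$ all commute with one another, and operators on different blocks commute.

The commutator $[D_s,D_t^\dagger]$ equals $\langle\chi^s,\chi^t\rangle$ minus a one-body operator. The matrix of that operator has norm $O(\|\chi^s\|_{\rm op}\|\chi^t\|_{\rm op})$, where pairs are viewed as antisymmetric matrices. The same holds for $[B_s,B_t^\dagger]$, with holes in place of particles.

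As $n\to\infty$, the Gram matrices of the $\phi^s$ and of the $\chi^s$ tend to the identity, and the operator norms tend to zero, both in probability. So on states with a bounded number of holes in the first block and particles in the second, $B_s$ and $D_s$ satisfy the bosonic commutation relations up to $o(1)$. Commuting annihilators to the right shows that the expectation in $\Omega$ of any fixed polynomial in these operators and their adjoints tends to its bosonic vacuum value.

Let $\tau=\sqrt{\pi_1/\pi_2}<1$, and fix $J$ with $(J+1)\tau^{2J}\le\delta$. Consider the $k$-particle state

$$\Psi=\prod_{s=1}^R\Big(\sum_{l=0}^J\frac{(-\tau B_s^\dagger D_s^\dagger)^l}{l!}\Big)\Omega.$$

For exact bosons, each factor creates $\sum_{l\le J}(-\tau)^l|l,l\rangle$, which has norm at least $1$. Applying $\sqrt{\pi_1}B^\dagger+\sqrt{\pi_2}D$ cancels every term except $\sqrt{\pi_1(J+1)}\,(-\tau)^J|J+1,J\rangle$. Therefore

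$$\sum_s\frac{\|T_s\Psi\|^2}{\|\Psi\|^2}\le\delta+o(1).$$

At most $2RJ$ particles have left the first block, so the one-body term has expectation $A-o(1)$. Hence $\lambda_k(H)\ge A-\delta-o(1)$.

For large $n$, both estimates hold with positive probability. For such an instance, every rank-$k$ projector $\Pi$ satisfies

$$\frac{F(\Pi)-\nu F(I)}{\lambda_k(H)-\nu F(I)}\le\frac{cA+O(\delta)}{A-O(\delta)}.$$

Letting $\delta\to0$ completes the proof. ∎
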